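# The Minimax Risk of Ranking Inference Is a Staircase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Fang and Lu measure the difficulty of testing ranking properties in the Bradley-Terry-Luce (BTL) model by the minimax probability of making at least one error. We determine which shapes this risk can take as a function of the signal strength. Given the comparison graph, and under their scaling condition, the risk of every question about the ranking is close to one of the values $0,\frac12,\frac23,\frac34,\ldots,1$, except in windows whose width is of the order of one standard error. Consequently, every minimax lower bound can be rounded up to the next of these values. If a vanishing fraction of extra comparisons is allowed, the rounding only requires each observed pair to be compared $L\gg\log n$ times. We construct examples showing that no further rounding is possible: one natural multiple testing problem has a plateau at every level $1-1/k$, and every finite staircase occurs. The main tool is a resampling method that estimates the sampling distribution of an arbitrary procedure, at slightly perturbed scores, with an error that does not depend on the dimension.

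## 1. Introduction

Pairwise comparisons are used to rank players, products and language models. The object of interest is usually a discrete feature of the ranking, such as the set of the best $K$ items. In the BTL model, each of $n$ items has a latent score, a pair is observed with probability $p$, and each observed pair is compared $L$ times.

Liu, Fang and Lu (2021) introduced a framework for testing general ranking properties in this model. For multiple testing, they proposed the minimax risk
$$\mathfrak R=\inf_\psi\sup_\theta\mathbb P_\theta(\#\text{ false positives}+\#\text{ false negatives}\ge1).$$
Their upper bound asks for a signal strength $\delta\gtrsim\sqrt{\log n/(npL)}$. Their lower bound gives $\mathfrak R>1-\epsilon$ when $npL\delta^2\lesssim\epsilon\log(|\mathcal M|+1)-\log2$, where $\mathcal M$ is a set of critical swaps called a divider set.

These bounds do not describe the risk in between, and the range of the lower bound shrinks with $\epsilon$. For top-$K$ selection the transition is now known to be sharp (Chen, Gao and Zhang 2022). For a general family of properties, one might expect any decreasing curve to be possible. We show that, on every scale $\delta\gg1/\sqrt{npL}$, the limiting risk is a step function with values in
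$$\mathcal S=\{1-1/k:k=1,2,\ldots\}\cup\{1\}.$$
For instance, the optimal success probability can stay near $1/2$ or $1/3$ over a range of signal strengths, but it cannot stay near $0.9$ or $0.4$.

### 1.1. Motivating Applications

**Example 1.1 (Top-$K$ selection).** Report the $K$ best items. The risk has a single step, from $1$ to $0$.

**Example 1.2 (Challengers and incumbents).** There are $\lceil\log n\rceil$ challengers, and all other items are incumbents. For each challenger, test whether it is ranked above every incumbent. The risk has a plateau at each level $1-1/k$.

**Example 1.3 (Winning group).** Report which of $k$ equally large groups contains the best item. The risk drops directly from $1-1/k$ to $0$. We use this question to build arbitrary staircases.

### 1.2. Major Contributions

- **Lower bounds improve themselves.** If the risk exceeds $1-1/k$ by a constant, then it is nearly $1-1/(k+1)$ or more once the signal is reduced by $O(1/\sqrt{npL})$ (Theorem 4.1). No monotonicity or symmetry is assumed, the result is nonasymptotic, and the order of the window is optimal. For a class containing top-$K$ selection and full ranking, any constant lower bound improves to $1-\epsilon$.

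- **They can be improved no further.** We compute the limiting risk in Example 1.2 exactly (Theorem 4.6), and we realize every finite staircase (Theorem 4.7).

- **A dimension-free resampling theorem.** One data set determines the output distribution of any procedure, averaged over a perturbation of each score by $O(1)$ standard errors (Theorem 3.1).

### 1.3. Literature Review

**Ranking Problem.** Chen and Suh (2015) and Chen et al. (2019) find the order of the signal needed for top-$K$ selection. Gao, Shen and Zhang (2021) and Fan et al. (2022) develop inference with far fewer comparisons than Liu, Fang and Lu require. The closest result is that of Chen, Gao and Zhang (2022), who locate the top-$K$ threshold on Erdős-Rényi graphs within a factor $1\pm\epsilon$. Their converse assumes $L\gtrsim\log^8n$. Abraham, Castillo and Roquain (2021) obtain a sharp boundary for multiple testing in sparse sequences. Each of these thresholds comes from analyzing one specific problem. Our general theorem does not locate the steps, but it covers every question and gives an additive window.

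**Sharp Thresholds and Boosting.** General threshold theorems exist for monotone graph properties (Friedgut and Kalai 1996), decoding in Gaussian noise (Tillich and Zémor 2004) and Bayesian recovery of planted subgraphs (Mossel et al. 2023). Strengthening a weak converse by enlarging decision regions goes back to Ahlswede, Gács and Körner (1976).

Chase, Moran and Yehudayoff (2023) prove that the global stability of a concept class is zero or the reciprocal of an integer. We borrow their idea of repeating a procedure and keeping its frequent outputs. In their setting the sample size may be multiplied by a large constant, which here would erase the threshold. Our task is to make all repetitions share one sample.

The construction uses randomized smoothing (e.g., Cohen, Rosenfeld and Kolter 2019), the cosine density of Bickel (1981), and a Bernoulli factory in the sense of Keane and O'Brien (1994). We also use the sample amplification method of Axelrod et al. (2022).

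**Paper Organization.** Section 2 defines the problem, Section 3 presents the resampling method, and Section 4 contains the lower bounds and examples. Section 5 concludes. Longer proofs are in the appendices.

**Notations.** We write $[n]=\{1,\ldots,n\}$ and $\sigma(t)=1/(1+e^{-t})$. The vectors $\mathbf e_i$ form the standard basis, $\bar\theta$ is $\theta$ minus its average entry, and $Q^+$ is the pseudoinverse of $Q$. Unless stated otherwise, constants $C,c>0$ depend only on the condition number $\kappa$ and may change between lines.

## 2. Preliminaries and Problem Setup

### 2.1. Bradley-Terry-Luce Model

Fix $\kappa>1$ and let $B=\log\kappa$. The score vector $\theta$ lies in $\Omega=[0,B]^n$. Let $\mathcal G=([n],\mathcal E)$ be a connected graph. For an edge $e=(i,j)$ with $i<j$, put
$$b_e=\mathbf e_i-\mathbf e_j,\qquad t_e=b_e^\top\theta,\qquad q_e=\sigma(t_e),\qquad c_e=q_e(1-q_e).$$
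In round $\ell$ we observe $y_e^{(\ell)}\sim\mathrm{Bernoulli}(q_e)$ for each edge, all independently. The law of $L$ rounds is $\mathbb P_\theta^L$. The statistic $S=\sum_{e,\ell}y_e^{(\ell)}b_e$ is sufficient.

Let $\lambda>0$ be a lower bound on the second smallest eigenvalue of the Laplacian $Q=\sum_eb_eb_e^\top$. Let $D$ be an upper bound on the diameter, and set
$$h=D+\log n+1/\lambda .$$
For the Erdős-Rényi graph $\mathcal G(n,p)$ with $np\ge C\log n$, we may take $\lambda=np/2$ and $h=O(\log n)$ with probability tending to one (Tropp 2015, Alon and Milman 1985). To compute exact constants we use the following condition on the maximum degree $d_{\max}$.

**Assumption 2.1.** As $n\to\infty$, we have $\lambda/\log n\to\infty$, $L/\log n\to\infty$ and $d_{\max}\le(1+o(1))\lambda$.

The conditions on the graph hold with high probability for $\mathcal G(n,p)$ when $np/\log n\to\infty$, with $\lambda=(1-o(1))np$. Define
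$$\omega_n=\sqrt{\frac{2\log n}{\sigma'(B)\lambda L}} .$$

**Lemma 2.2.** There is an estimator $\hat\theta$ based on $L$ rounds such that, uniformly in $\theta\in\Omega$ and $i\in[n]$:

(a) If $L\ge C\log n$, then $\mathbb E(\hat\theta_i-\bar\theta_i)^2\le C/(\lambda L)$.

(b) Under Assumption 2.1, $\mathbb P(|\hat\theta_i-\bar\theta_i|\ge x\omega_n)\le n^{-x^2+o(1)}$ for each fixed $x>0$.

Bounds of this type are standard. Appendix D gives a short proof.

### 2.2. Ranking Question and Minimax Risk

**Definition 2.3 (Ranking question).** A ranking question is a map from the rankings of $[n]$ to a finite set $\mathcal A$ of answers.

For a multiple testing problem, the answer is the set of false null hypotheses. A wrong answer then means at least one false positive or false negative.

**Definition 2.4 (Signal strength).** For $\delta>0$, we write $\theta\in\Xi_a(\delta)$ if the open cube with center $\theta$ and side $\delta$ lies in $\Omega$, and each of its points with distinct coordinates has answer $a$.

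For top-$K$ selection, this says that the $K$-th and $(K+1)$-th scores differ by at least $\delta$, as in Liu, Fang and Lu (2021), and that all scores lie in $[\delta/2,B-\delta/2]$. In general our margin protects both rejections and acceptances, whereas theirs protects only rejections. Corollary 4.4 treats their one-sided margin for a single monotone property. By definition,
$$\theta\in\Xi_a(\delta+2r),\quad\|u\|_\infty\le r\quad\Longrightarrow\quad\theta+u\in\Xi_a(\delta).\tag{2.1}$$

The minimax risk given the graph is
$$\mathfrak R(L,\delta)=\inf_\psi\ \max_{a\in\mathcal A}\ \sup_{\theta\in\Xi_a(\delta)}\mathbb P^L_\theta(\psi\ne a).$$
Procedures may be randomized, and an empty supremum is zero. The risk is nonincreasing in $L$ and $\delta$. We write $\overline{\mathfrak R}(L,\delta)$ for the version in which the error probability also averages over $\mathcal G\sim\mathcal G(n,p)$.

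**Definition 2.5 (Pairwise decidable question).** A question is pairwise decidable if, for any two answers $a\ne a'$, there are items $i,j$ such that $i$ is above $j$ in every ranking with answer $a$, and below $j$ in every ranking with answer $a'$.

The top-$K$ set, the set of items above a given item, and the full ranking are pairwise decidable.

## 3. Perturbed Voting

Let $\psi$ be any procedure that maps $L$ rounds to $\mathcal A$. By sufficiency, we may assume that it depends on the data only through $S$. We will run it on several data sets that share most of their comparisons but have independently perturbed scores.

Fix an integer $A\ge1$, suppose $L\ge576A^6h$, and put
$$r=\frac{A}{\sqrt{\lambda L}},\qquad\eta=24A\sqrt{\frac hL},\qquad m=\lceil5A^2\eta L\rceil .$$
Then $24r\le\eta\le A^{-2}$ and $m\le121A^3\sqrt{hL}$. Let $U=u^0+V$, where $u^0$ is a fixed vector with $\|u^0\|_\infty\le2r$, and the coordinates of $V$ are independent with density
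$$\varrho(x)=r^{-1}\cos^2\big(\pi x/(2r)\big),\qquad|x|\le r.$$

We observe $L+m$ rounds. The first $L$ rounds are the *main data*, and the other comparisons are *spares*. Each spare is read at most once.

**One replicate.** Draw $U$ and let $u_e=b_e^\top U$, so that $|u_e|\le6r\le\eta/4$. Keep each main comparison independently with probability $1-\eta$. Otherwise replace it using spares from the same edge. When $u_e\ge0$, the replacement is generated as follows.

1. Read a spare. If it equals 1, return 1.
2. If it equals 0, return 0 with probability $1-(1-e^{-u_e})/\eta$.
3. Otherwise read spares until one is accepted, and return it. A 1 is always accepted, and a 0 is accepted with probability $e^{-u_e}$.

When $u_e<0$, exchange 0 and 1 and use $|u_e|$. Finally, apply $\psi$ to the resulting $L$ rounds.

**The vote.** Run $A^2$ replicates on the same main data, each with new randomness and new spares. Let $\hat\mu_a$ be the fraction that output $a$. If an edge runs out of spares, let $\hat\mu$ be any probability vector.

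**Theorem 3.1.** Let $\mu_a(\theta)=\mathbb E_U\,\mathbb P^L_{\theta+U}(\psi=a)$. For every $\theta\in\Omega$,
$$\mathbb E_\theta\sum_{a\in\mathcal A}\big(\hat\mu_a-\mu_a(\theta)\big)^2\le\frac{C}{A^2}.$$

*Proof.* See Appendix A. ∎

The constant does not depend on $n$, $\mathcal A$ or $\psi$. To prove the theorem, we view the influences of the individual comparisons as a flow on the graph. Sufficiency makes this flow nearly a gradient, and the perturbation makes it nearly divergence-free. A flow with both properties is small.

## 4. Lower Bound Theory

### 4.1. Staircase Theorem

**Theorem 4.1 (Rounding of lower bounds).** For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$, depending only on $\epsilon$ and $\kappa$, with the following property. Let $L\ge C_\epsilon h$, and put
$$w=C_\epsilon/\sqrt{\lambda L},\qquad L'=L+\lceil C_\epsilon\sqrt{hL}\rceil .$$

(i) For every ranking question, every $\delta>0$ and every integer $k\ge1$,
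$$\mathfrak R(L',\delta+w)>1-\frac1k+\epsilon\quad\Longrightarrow\quad\mathfrak R(L,\delta)\ge1-\frac1{k+1}-\epsilon .$$

(ii) For every pairwise decidable question and every $\delta>0$,
$$\mathfrak R(L',\delta+w)>\epsilon\quad\Longrightarrow\quad\mathfrak R(L,\delta)\ge1-\epsilon .$$

(iii) If $L\ge C_\epsilon h|\mathcal E|$, then (i) and (ii) hold with $L'=L$.

On Erdős-Rényi graphs, $w\asymp1/\sqrt{npL}$, and $L'/L\to1$ whenever $L/\log n\to\infty$. The condition in (iii) follows from the assumption $n\log n/\sqrt L\to0$ of Liu, Fang and Lu (2021).

*Proof.* We prove the contrapositives in three steps. We apply Theorem 3.1 with $u^0=0$ and with $A$ large in terms of $\epsilon$ and $\kappa$. We then take $C_\epsilon$ so large that Theorem 3.1 and Lemma 2.2(a) apply, $w\ge4r$, and $L'\ge L+m$.

**Step 1.** Suppose $\mathfrak R(L,\delta)<1-1/(k+1)-\epsilon$. Choose $\psi$ with success probability at least $1/(k+1)+\epsilon$ at signal strength $\delta$. For $\theta\in\Xi_a(\delta+w)$, (2.1) gives $\mu_a(\theta)\ge1/(k+1)+\epsilon$.

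The list $\{a':\hat\mu_{a'}>1/(k+1)\}$ has at most $k$ members. By Markov's inequality, it misses $a$ with probability at most $C/(A\epsilon)^2\le\epsilon/2$. Returning a uniformly random member therefore has risk at most $1-1/k+\epsilon/2$. This proves (i).

**Step 2.** Suppose the question is pairwise decidable and $\mathfrak R(L,\delta)<1-\epsilon$. As before, we can arrange that $\mu_a(\theta)\ge\epsilon$ on $\Xi_a(\delta+w)$. Except with probability $C/(A\epsilon)^2$, we have $\|\hat\mu-\mu(\theta)\|_2\le\epsilon/4$. On this event,
$$a\in\{a':\hat\mu_{a'}>\epsilon/2\}\subseteq\{a':\mu_{a'}(\theta)>\epsilon/4\}.$$
The last set is deterministic and has at most $4/\epsilon$ members.

For each pair of answers, fix a pair of items as in Definition 2.5. Declare as winner the answer that orders these items as $\hat\theta$ does. When one of the two answers is $a$, the two true scores differ by at least $w$. By Lemma 2.2(a), $a$ loses any given contest with probability at most $C/A^2$.

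Return the member of $\{a':\hat\mu_{a'}>\epsilon/2\}$ that beats all the others, if there is one. By a union bound over the deterministic set, the risk is at most $C/(A\epsilon)^2+C/(A^2\epsilon)\le\epsilon/2$. This proves (ii).

**Step 3.** By Lemma B.1, $L$ rounds can simulate $L+m$ rounds with total variation error at most $\sqrt{3|\mathcal E|}\,m/L$. This is at most $\epsilon/2$ when $L\ge C_\epsilon h|\mathcal E|$. Running the two procedures above on the simulated data proves (iii). ∎

The risk averaged over the graph behaves in the same way.

**Theorem 4.2.** Suppose $np/\log n\to\infty$ and $L/(n^2p)\to\infty$. Fix $\epsilon,\zeta\in(0,1)$. For all large $n$, statements (i) and (ii) hold for $\overline{\mathfrak R}$, with $w=C_\epsilon/\sqrt{npL}$ and $L'=\lceil(1+\zeta)L\rceil$.

*Proof.* See Appendix B. ∎

**Corollary 4.3 (Staircase).** Consider any sequence of questions and graphs. Suppose $L/(h|\mathcal E|)\to\infty$ and $\delta_n\sqrt{\lambda L}\to\infty$. Let $R$ be a pointwise subsequential limit of $x\mapsto\mathfrak R(L,x\delta_n)$ on $(0,\infty)$. Then $R(x)\in\mathcal S$ at every continuity point $x$. For pairwise decidable questions, $R(x)\in\{0,1\}$ at these points.

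For any fixed $\beta>0$, however small, the same conclusions hold for $x\mapsto\mathfrak R(\lceil x^\beta L\rceil,x\delta_n)$ with the condition on $L$ weakened to $L/h\to\infty$. They also hold for $x\mapsto\overline{\mathfrak R}(\lceil x^\beta L\rceil,x\delta_n)$ under the conditions of Theorem 4.2, with $\lambda=np/2$.

*Proof.* The functions are monotone, so subsequential limits exist by Helly's theorem. Suppose $R(x)\notin\mathcal S$ at a continuity point. Then there are $k$, $\epsilon>0$ and $x'>x$ with
$$1-\tfrac1k+2\epsilon<R(x')\le R(x)<1-\tfrac1{k+1}-2\epsilon.$$
For large $n$, passing from $x$ to $x'$ raises the signal by more than $w$. In the versions with $\beta>0$, it also supplies the extra rounds. This contradicts (i). For pairwise decidable questions, use (ii) in the same way. ∎

There is also a finite-sample form. Under the condition in (iii), $\mathfrak R(L,\delta)$ is within $\epsilon$ of $\mathcal S$ for all $\delta$ outside at most $\epsilon^{-1/2}$ intervals of length $w$. Indeed, (i) gives one such interval for each $k$ with $1/(k(k+1))>2\epsilon$.

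We next consider a single test with no margin on the null. Call a nontrivial property of item $i$ *monotone* if it depends only on the set of items above $i$, and is preserved when that set shrinks. Define
$$\Delta(\theta)=\theta_i-\max_F\min_{j\in F}\theta_j,$$
where $F$ ranges over the sets for which the property fails. The property holds exactly when $\Delta(\theta)>0$. In that case, $\Delta(\theta)$ is the legal-pair distance of Liu, Fang and Lu (2021).

**Corollary 4.4 (Any power beyond the level can be boosted).** Take $L,L',w$ as in Theorem 4.1. Suppose a test of $\Delta\le0$ against $\Delta\ge\delta$, based on $L$ rounds, has level $\alpha$ and power at least $\alpha+\epsilon$ over $\Omega$. Then a test of $\Delta\le0$ against $\Delta\ge\delta+w$, based on $L'$ rounds, has both error probabilities at most $\epsilon$ over $[w,B-w]^n$. Under the condition in (iii), we may take $L'=L$.

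*Proof.* Apply Theorem 3.1 with $u^0=-2r\mathbf e_i$. Then $\theta+U\in\Omega$ and $\Delta(\theta)-4r\le\Delta(\theta+U)\le\Delta(\theta)$. Hence $\mu_{\rm reject}(\theta)$ is at most $\alpha$ under the null and at least $\alpha+\epsilon$ under the alternative. Rejecting when $\hat\mu_{\rm reject}>\alpha+\epsilon/2$ gives errors at most $C/(A\epsilon)^2\le\epsilon/2$. Step 3 above removes the extra rounds. ∎

**Remark 4.5 (The window is optimal).** Ask whether item 1 is above item 2. For small $\delta$, compare two score vectors that differ by $2\delta$ in one coordinate. The Bretagnolle-Huber inequality and Lemma 2.2(a) give
$$\tfrac14\exp(-d_{\max}L\delta^2/2)\le\mathfrak R(L,\delta)\le C/(\lambda L\delta^2).$$
If $d_{\max}=O(\lambda)$, the risk therefore stays between a positive constant and $1/4$ on an interval of length of order $1/\sqrt{\lambda L}$.

### 4.2. Applications

We now show that every level $1-1/k$ occurs, so that Theorem 4.1(i) cannot round any higher. The first example is a family of monotone single-item properties.

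**Theorem 4.6 (All levels in one problem).** Under Assumption 2.1, the risk in Example 1.2 satisfies
$$\mathfrak R(L,x\omega_n)\longrightarrow1-\frac1{\lceil1/(2x)\rceil}$$
for every $x>0$ such that $1/(2x)$ is not an integer.

The limit is $0$ for $x>\frac12$, is $\frac12$ on $(\frac14,\frac12)$, is $\frac23$ on $(\frac16,\frac14)$, and so on. The reason is that the best incumbent's score can only be confined to an interval of length $\omega_n$. This interval has room for $\lceil1/(2x)\rceil$ different answers.

**Theorem 4.7 (Every finite staircase occurs).** Fix $1>x_1>\cdots>x_J>0$ and integers $2\le k_1<\cdots<k_J$. Let $k(x)=\max(\{1\}\cup\{k_g:x_g>x\})$. There is a sequence of ranking questions such that, under Assumption 2.1,
$$\mathfrak R(L,x\omega_n)\longrightarrow1-1/k(x)\qquad\text{for all }x\in(0,\infty)\setminus\{x_1,\ldots,x_J\}.$$

Both theorems are proved in Appendix C. The priors used there do not depend on the graph, so both limits also hold for $\overline{\mathfrak R}$ when $np/\log n\to\infty$ and $L/\log n\to\infty$.

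## 5. Conclusion

Away from narrow windows, the minimax risk of a ranking question is either close to one or described by a single integer $k$. In the second case the data can be reduced to $k$ candidate answers, and in the worst case nothing does appreciably better than guessing among them. Any lower bound can be rounded up accordingly, and our examples show that this is the most one can do in general.

Two cases remain open. Our resampling needs spare comparisons on each edge, so it does not cover bounded $L$. Also, for margins that protect only rejections, we treat only a single monotone property. For general families, a perturbation can break a tie on which the answer depends, and we do not know whether other levels can then occur.

## Appendix A. Proof of Theorem 3.1

Index the main comparisons by $f=(e,\ell)\in\mathcal E\times[L]$. For $v\in\mathbb R^n$, define $(\mathsf dv)_f=b_e^\top v$. The following lemma, proved in Section A.2, says that the influences of any bounded function of $S$ are nearly a gradient.

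**Lemma A.1.** Let $X_f\sim\mathrm{Bernoulli}(z_f)$ be independent, with $z_f\in[\nu,1-\nu]$, $\nu<1/2$ and $\nu L\ge13h$. For $\phi:\mathbb Z^n\to[0,1]$, let $\Phi(z)=\mathbb E\,\phi(\sum_fX_fb_e)$. Then
$$\|\nabla\Phi(z)\|_2^2\le\frac2\nu,\qquad\min_v\|\nabla\Phi(z)-\mathsf dv\|_2^2\le\frac{CD}{\nu^2L}.$$

### A.1. Proof of the Theorem

Let $q_0=\sigma(-B)$ and $\nu=\eta q_0/2$. The left side of the claimed bound is at most 2, so we may assume $A^4q_0\ge1$. Then $\nu L\ge288A^4q_0h\ge13h$. We first analyze the procedure with an unlimited supply of spares.

**Step 1 (Law of a replicate).** Suppose $u_e\ge0$. The third stage of the replacement returns 1 with probability $\sigma(t_e+u_e)$. Hence the replacement has mean
$$q_e'=q_e+(1-q_e)\frac{1-e^{-u_e}}{\eta}\,\sigma(t_e+u_e)=q_e+\frac{\sigma(t_e+u_e)-q_e}{\eta}.$$
By symmetry, the last expression is also valid for $u_e<0$. Since $|u_e|\le\eta/4$, both $q_e'$ and $1-q_e'$ are at least $3q_0/4$.

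Given $U$ and the main data $y$, the comparisons of a replicate are therefore independent, with means
$$z_f=(1-\eta)y_f+\eta q_e'=\sigma(t_e+u_e)+(1-\eta)(y_f-q_e)\in[\nu,1-\nu].\tag{A.1}$$
Given $U$ alone, they have exactly the law $\mathbb P^L_{\theta+U}$. Thus $\mathbb E\hat\mu=\mu(\theta)$.

**Step 2 (The spares suffice).** Let $N$ be the number of spares read for one comparison in one replicate. After each read, another is needed with probability at most $1/4$. Hence $\mathbb P(N\ge s)\le\eta4^{1-s}$ for $s\ge1$, and $\mathbb E2^N\le1+2\eta$. These counts are independent given the perturbations. The probability that some edge needs more than $m$ spares is thus at most
$$n^2\,2^{-m}e^{2\eta LA^2}\le n^2e^{-\eta L}\le A^{-2},$$
where we used $\eta L\ge24Ah$. Limiting the supply changes the mean squared error by at most $2A^{-2}$.

**Step 3 (Reduction to one variance).** The entries of $\hat\mu-\mu$ sum to zero. So, for a uniformly random subset $T\subseteq\mathcal A$,
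$$\|\hat\mu-\mu\|_2^2=4\,\mathbb E_T\big(\hat\mu(T)-\mu(T)\big)^2.$$
It suffices to bound $\operatorname{Var}\hat\mu(T)$ for each fixed $T$. Let $\phi(s)=\mathbb P(\psi\in T\mid S=s)$, extended by zero to $\mathbb Z^n$. Let $g(y)=\mathbb E_U\Phi(z)$, with $z$ as in (A.1). The replicates are i.i.d. given $y$, so
$$\operatorname{Var}\hat\mu(T)\le A^{-2}+\operatorname{Var}g(y).$$

**Step 4 (Bounding the variance).** Define $\langle\xi,\xi'\rangle_c=\sum_fc_e\xi_f\xi'_f$, and let $\xi=\mathbb E_U\nabla\Phi(z)$. The function $g$ is multilinear with gradient $(1-\eta)\xi$. The Efron-Stein inequality gives $\operatorname{Var}g\le\mathbb E\|\xi\|_c^2$.

Fix $y$. Write $\xi=\mathsf dv+\xi^\perp$, where $v\perp\mathbf 1$ and $\xi^\perp$ is $c$-orthogonal to the range of $\mathsf d$. The distance to a subspace is a convex function, so Lemma A.1 gives
$$\|\xi^\perp\|_c^2\le CD/(\eta^2L)\le C/A^2 .$$

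For the other component, the chain rule and (A.1) give
$$v^\top\nabla_U\Phi(z)=\sum_f\sigma'(t_e+u_e)\,(\mathsf dv)_f\,\partial_f\Phi(z).$$
Since $|(\log\sigma')'|\le1$, we have $|\sigma'(t_e+u_e)-c_e|\le12rc_e$. By the Cauchy-Schwarz inequality and Lemma A.1,
$$\|\mathsf dv\|_c^2=\langle\xi,\mathsf dv\rangle_c\le\mathbb E_U\big[v^\top\nabla_U\Phi(z)\big]+12r\sqrt{2/\nu}\;\|\mathsf dv\|_c .$$

The density $\varrho$ vanishes at $\pm r$ and has Fisher information $\pi^2/r^2$. Integration by parts yields
$$\mathbb E_U\big[v^\top\nabla_U\Phi(z)\big]=-\mathbb E_U\Big[\Phi(z)\sum_jv_j\frac{\varrho'}{\varrho}(V_j)\Big]\le\frac{\pi\|v\|_2}{r}\le\frac{\pi\|\mathsf dv\|_c}{r\sqrt{\sigma'(B)\lambda L}} .$$
Therefore $\|\mathsf dv\|_c^2\le C/A^2+Cr^2/\eta\le C/A^2$. This proves $\operatorname{Var}g\le C/A^2$, and the theorem follows. ∎

### A.2. Proof of Lemma A.1

Write $S=\sum_fX_fb_e$, $S^f=S-X_fb_e$ and $\phi_e(s)=\phi(s+b_e)-\phi(s)$. Let $\chi_f=(X_f-z_f)/(z_f(1-z_f))$. If $(S^f,\rho)$ is independent of $X_f$, then
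$$\mathbb E[\phi_e(S^f)\rho]=\mathbb E[\phi(S)\chi_f\rho].\tag{A.2}$$
Taking $\rho=1$ gives $\partial_f\Phi=\mathbb E\phi_e(S^f)=\mathbb E[\phi(S)\chi_f]$. The $\chi_f$ are orthogonal and $\mathbb E\chi_f^2\le2/\nu$. Bessel's inequality gives the first claim.

For the second claim, we take $v_i=\mathbb E\,\phi(S+\mathbf e_i-\mathbf e_1)$.

**Step 1 (Shifting along one edge).** Realize each $X_f$ as a fair coin with probability $2\nu$, and as a $\mathrm{Bernoulli}((z_f-\nu)/(1-2\nu))$ variable otherwise. Split the rounds into two halves of sizes $\lfloor L/2\rfloor$ and $\lceil L/2\rceil$.

Fix an edge and a half. Let $N$ be the number of fair coins there, let $T$ be their sum, and put $\Lambda=T/(N-T+1)$. For any function $H$,
$$\mathbb E[H(T)\Lambda\mid N]=\mathbb E[H(T+1)\mathbb 1\{T<N\}\mid N].\tag{A.3}$$
The omitted event $\{T=N\}$ has probability $\mathbb E2^{-N}\le e^{-\nu L/3}$.

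Let $R=N-T$. For $R\ge1$ we have $\frac1R\le\frac1{R+1}+\frac3{(R+1)(R+2)}$. Given $N$, the two terms on the right have means at most $\frac2{N+1}$ and $\frac{12}{(N+1)(N+2)}$. So (A.3) gives
$$\mathbb E[\Lambda^2\mid N]=\mathbb E\Big[\Big(\frac{N+1}R-1\Big)\mathbb 1\{R\ge1\}\,\Big|\,N\Big]\le1+\frac{12}{N+2}+2^{-N}\le1+\frac{13}{N+1}.$$
Since $\mathbb E(N+1)^{-1}\le1/(\nu L)$, we obtain $\mathbb E\Lambda^2\le1+13/(\nu L)$. Exchanging $T$ and $N-T$ gives a shift in the opposite direction.

**Step 2 (Shifting along a path).** The vector $\mathbf e_i-\mathbf e_1$ is a sum of at most $D$ vectors $\pm b_{e'}$ along a path. Fix $f$. Let $\Lambda_i$ be the product of the corresponding factors $\Lambda$, all taken from the half that does not contain $f$. The factors are independent. With $\tau=De^{-\nu L/3}$, (A.3) shows that
$$\big|\mathbb EH(S^f+\mathbf e_i-\mathbf e_1)-\mathbb E[H(S^f)\Lambda_i]\big|\le\tau\qquad\text{whenever }|H|\le1.\tag{A.4}$$
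In particular $\mathbb E\Lambda_i\ge1-\tau$. Hence
$$\mathbb E(\Lambda_i-1)^2\le e^{13D/(\nu L)}-1+2\tau\le32D/(\nu L).$$

**Step 3 (Orthogonality).** Let $f=(e,\ell)$ with $e=(i,j)$. Since $S+\mathbf e_j=S^f+X_f\mathbf e_i+(1-X_f)\mathbf e_j$, we have
$$(\mathsf dv)_f=z_f\,\mathbb E\phi_e(S^f+\mathbf e_i-\mathbf e_1)+(1-z_f)\,\mathbb E\phi_e(S^f+\mathbf e_j-\mathbf e_1).$$
Put $\rho_f=z_f\Lambda_i+(1-z_f)\Lambda_j-1$. By (A.4) and (A.2),
$$\big|(\mathsf dv)_f-\partial_f\Phi-\mathbb E[\phi(S)\chi_f\rho_f]\big|\le\tau .$$

As $f$ ranges over one half, every $\rho_f$ depends only on the other half. The variables $\chi_f\rho_f$ are therefore orthogonal, and their second moments are at most $64D/(\nu^2L)$. Applying Bessel's inequality to each half gives
$$\|\nabla\Phi-\mathsf dv\|_2^2\le\frac{256D}{\nu^2L}+2|\mathcal E|L\tau^2 .$$
Finally, $\nu L\ge13(D+\log n)$ implies
$$|\mathcal E|L\tau^2\le\frac D{\nu^2L}\,n^2(\nu L)^3e^{-2\nu L/3}\le\frac{CD}{\nu^2L}.\qquad∎$$

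## Appendix B. Simulation Lemmas and Proof of Theorem 4.2

The first lemma is a special case of the shuffling method of Axelrod et al. (2022). We include its proof.

**Lemma B.1.** From $L\ge2$ rounds, one can generate data whose law is within total variation $\sqrt{3|\mathcal E|}\,m/L$ of $\mathbb P_\theta^{L+m}$, for every $\theta$.

*Proof.* On each edge, let $\hat q$ be the mean of the first $L_1=\lfloor L/2\rfloor$ outcomes, and keep these outcomes in place. Draw $m$ further $\mathrm{Bernoulli}(\hat q)$ variables and shuffle them with the remaining outcomes. This gives a block of length $N=L-L_1+m$.

Let $\gamma=(\hat q-q_e)^2/c_e$, so that $\mathbb E\gamma=1/L_1$. Let $I,I'$ be independent uniform $m$-subsets of $[N]$. Given the first $L_1$ outcomes, the chi-square divergence of the block from genuine data satisfies
$$1+\chi^2=\mathbb E(1+\gamma)^{|I\cap I'|}\le(1+\gamma m/N)^m.$$
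The Kullback-Leibler (KL) divergence per edge is thus at most $m^2/(L_1N)\le6m^2/L^2$. Sum over the edges and apply Pinsker's inequality. ∎

**Lemma B.2.** Assume the conditions of Theorem 4.2, and let $\mathcal G,\mathcal G'$ be independent copies of $\mathcal G(n,p)$. Given both graphs, $\lceil(1+\zeta)L\rceil$ rounds on $\mathcal G$ can simulate $L$ rounds on $\mathcal G'$. The total variation error, averaged over the graphs, is $o(1)$ uniformly in $\theta\in\Omega$.

*Proof.* Spend $\lfloor\zeta L/2\rfloor$ rounds on the estimator of Lemma 2.2(b). With probability $1-o(1)$, the resulting estimates $\tilde t_e$ satisfy $|\tilde t_e-t_e|\le L^{-1/2}$ for all pairs $e$. Condition on such estimates, and let $\tilde c_e=\sigma'(\tilde t_e)$.

Let $Y\sim\mathrm{Binomial}(N,q_e)$ with $N\asymp L$, and let $W$ be independent and uniform on $(-\frac12,\frac12)$. The variable
$$Z_e=\tilde t_e+\frac{Y+W-N\sigma(\tilde t_e)}{N\tilde c_e}$$
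determines $Y$ by rounding. The differential entropy of $Y+W$ equals the entropy of $Y$. This is $\frac12\log(2\pi\mathrm eNc_e)+O(1/N)$, uniformly for $q_e$ bounded away from 0 and 1 (Adell, Lekuona and Yu 2010). Also $N\sigma(\tilde t_e)+N\tilde c_e(t_e-\tilde t_e)=Nq_e+O(1)$. Hence the KL divergence of $Z_e$ from $\mathcal N(t_e,1/(N\tilde c_e))$ is
$$\tfrac12\big(c_e/\tilde c_e-1-\log(c_e/\tilde c_e)\big)+O(1/L)=O(1/L).$$
With high probability both graphs have $O(n^2p)=o(L)$ edges. We may thus replace both experiments by these Gaussian linear models, at a cost of $o(1)$.

Let $H$ and $H'$ be their information matrices. By the matrix Chernoff inequality, $\sum_ec_eb_eb_e^\top$ is within a factor $1\pm o(1)$ of the same mean on both graphs. At least $(1+\zeta/2)L$ rounds remain on $\mathcal G$, and $\tilde c_e/c_e\to1$ uniformly. So $H\succeq H'$ with probability $1-o(1)$.

The weighted least squares estimators are sufficient, with laws $\mathcal N(\bar\theta,H^+)$ and $\mathcal N(\bar\theta,H'^+)$. Adding independent noise with covariance $H'^+-H^+$ turns the first into the second. ∎

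*Proof of Theorem 4.2.* It suffices to prove Theorem 3.1 for the averaged model, since Steps 1 and 2 of Theorem 4.1 then apply with an additional $o(1)$ error. Use $\lambda=np/2$ and $D=C\log n$ for all graphs. Graphs that violate these bounds contribute $o(1)$.

Draw $A^2$ independent graphs $\mathcal G'$. Since $m=o(L)$, Lemma B.2 with a smaller $\zeta$ lets us simulate $L+m$ rounds on each. Compute the vote on each graph and average the votes.

Each vote is within $C/A^2+o(1)$, in mean square, of its target $\mu^{\mathcal G'}(\theta)$. By convexity, the same bound holds between the two averages. The targets are i.i.d. probability vectors, so their average is within $1/A^2$ of $\mathbb E\mu^{\mathcal G'}(\theta)$ in mean square. This last vector is the law of $\psi$ in the averaged model at the perturbed scores. ∎

## Appendix C. Proofs in Section 4.2

Both lower bounds hide a raised item in a large group.

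**Lemma C.1.** Suppose Assumption 2.1 holds, and fix $0<x<x'<1$. Let $T\subseteq T_0\subseteq[n]$, with $|T|\ge n^{x'^2}$ and $|T_0|=O(n^{x'^2})$. Let $\theta^0$ have entries $B-o(1)$ on $T_0$ and $o(1)$ elsewhere. Then, for $0\le u\le x\omega_n$,
$$\Big\|\frac1{|T|}\sum_{j\in T}\mathbb P^L_{\theta^0+u\mathbf e_j}-\mathbb P^L_{\theta^0}\Big\|_{\rm TV}\to0 .$$

*Proof.* At least $\lambda|T_0|(1-|T_0|/n)$ edges leave $T_0$. Hence only $o(\lambda|T|)$ edges lie inside it. After discarding $o(|T|)$ members, which changes the mixture by $o(1)$, every $j\in T$ has $o(\lambda)$ neighbors in $T_0$.

Let $\Lambda_j$ be the likelihood ratio of $\theta^0+u\mathbf e_j$ to $\theta^0$. Under $\theta^0+u\mathbf e_j$, the variable $\log\Lambda_j$ has variance at most $u^2Ld_{\max}=O(\log n)$. Its mean is
$$L\sum_{i\sim j}\int_0^us\,\sigma'(\theta_j^0-\theta_i^0+s)\,ds\le(1+o(1))\frac{\sigma'(B)\lambda Lu^2}2\le(x^2+o(1))\log n.$$
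With $M=n^{xx'}$, Chebyshev's inequality gives
$$\mathbb E_{\theta^0}(\Lambda_j-M)_+\le\mathbb P_{\theta^0+u\mathbf e_j}(\Lambda_j>M)=o(1).$$

The truncated ratio $\min(\Lambda_j,M)$ is nondecreasing in the number of wins of $j$, and its second moment under $\theta^0$ is at most $M$. Two such ratios depend on at most one common edge, and they are monotone in opposite directions in its win count. Their covariance is therefore nonpositive. It follows that
$$\mathbb E_{\theta^0}\Big|\frac1{|T|}\sum_{j\in T}\Lambda_j-1\Big|\le\sqrt{M/|T|}+o(1)\to0.\qquad∎$$

### C.1. Proof of Theorem 4.6

Let $\delta=x\omega_n$ and $k=\lceil1/(2x)\rceil$. Let $M(\theta)$ be the largest $\bar\theta_j$ among the incumbents. If $\theta\in\Xi_a(\delta)$, then the challengers in $a$ have $\bar\theta_i\ge M(\theta)+\delta$, and the other challengers have $\bar\theta_i\le M(\theta)-\delta$.

**Upper bound.** Fix a small $\epsilon>0$, and let $\hat M$ be the largest $\hat\theta_j$ among the incumbents. By Lemma 2.2(b), with probability $1-o(1)$, all estimation errors are at most $(1+\epsilon)\omega_n$. Moreover, the errors for the challengers and for one best incumbent are at most $\epsilon\omega_n$. On this event,
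$$|\hat\theta_i-\bar\theta_i|\le\epsilon\omega_n\ \text{ for all challengers},\qquad\hat M-(1+\epsilon)\omega_n\le M(\theta)\le\hat M+\epsilon\omega_n.\tag{C.1}$$

List every answer $a$ for which some $\theta\in\Xi_a(\delta)$ satisfies (C.1), and fix one such witness for each. Two listed answers disagree on some challenger, so the values of $M$ at their witnesses differ by at least $2\delta-2\epsilon\omega_n$. The list therefore has at most $1+\lfloor(1+2\epsilon)/(2x-2\epsilon)\rfloor$ members. This equals $k$ for small $\epsilon$. A random member is correct with probability at least $1/k-o(1)$.

**Lower bound.** Assume $k\ge2$, and choose $x'\in(2(k-1)x,1)$. Define $\theta^0$ as follows:

- A set $T$ of $\lceil n^{x'^2}\rceil$ incumbents has score $B-2k\delta$.
- For $1\le i\le k-1$, challenger $i$ has score $B-2k\delta+(2i-1)\delta$.
- All other items have score $\delta$.

For $s=0,\ldots,k-1$, raise a uniformly random member of $T$ by $2s\delta$. The result lies in $\Xi_a(\delta)$ with $a=\{s+1,\ldots,k-1\}$. These $k$ answers are distinct. By Lemma C.1, all $k$ mixtures are within $o(1)$ of $\mathbb P^L_{\theta^0}$. Hence the success probabilities of any procedure under them sum to at most $1+o(1)$. ∎

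### C.2. Proof of Theorem 4.7

Call items $1,\ldots,J$ selectors. Among the other items, choose disjoint groups $T_{g,s}$ of size $\lceil n^{x_g^2}\rceil$, for $g\le J$ and $s\le k_g$. The answer is $(g,s)$ if $g$ is the best selector and $T_{g,s}$ contains the best item of $T_g=\bigcup_{s'}T_{g,s'}$.

Let $\delta=x\omega_n$. On $\Xi_{(g,s)}(\delta)$, selector $g$ leads the other selectors by at least $\delta$. Likewise, the best item of $T_{g,s}$ leads all of $T_g\setminus T_{g,s}$ by at least $\delta$.

**Upper bound.** By Lemma 2.2(b), $\hat\theta$ identifies $g$ with probability $1-o(1)$. If $x<x_g$, guess $s$ uniformly, which succeeds with probability $1/k_g\ge1/k(x)$.

If $x>x_g$, choose $\epsilon<(x-x_g)/2$. With probability $1-o(1)$, all errors in $T_g$ are at most $(x_g+\epsilon)\omega_n$, and the error for its best item is at most $\epsilon\omega_n$. The largest estimate in $T_g$ then lies in $T_{g,s}$.

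**Lower bound.** Take any $g$ with $x<x_g$. Give selector $g$ and all of $T_g$ the score $B-2\delta$, and give all other items the score $\delta$. Raising a uniformly random member of $T_{g,s}$ by $\delta$ produces a point of $\Xi_{(g,s)}(\delta)$. By Lemma C.1, these $k_g$ mixtures are within $o(1)$ of a common law. The risk is thus at least $1-1/k_g-o(1)$. ∎

## Appendix D. Proof of Lemma 2.2

Let $Y_e=\sum_\ell y_e^{(\ell)}$, and let $H_s$ be the $s$-th harmonic number, with $H_0=0$. Let $\hat t_e$ be $H_{Y_e}-H_{L-Y_e}$ clipped to $[-B-1,B+1]$. Set $\hat\theta=Q^+\sum_e\hat t_eb_e$. Then
$$\hat\theta_i-\bar\theta_i=\sum_e\alpha_e(\hat t_e-t_e),\qquad\alpha_e=b_e^\top Q^+\mathbf e_i,\qquad\sum_e\alpha_e^2\le\frac1\lambda,\qquad|\alpha_e|\le\frac{\sqrt2}\lambda .$$

We have $\mathbb EH_{Y_e}=\sum_{s=1}^L(1-(1-q_e)^s)/s$, and clipping occurs with probability at most $Ce^{-cL}$. So $|\mathbb E\hat t_e-t_e|\le Ce^{-cL}$. The bias of $\hat\theta_i$ is at most $Cn\lambda^{-1/2}e^{-cL}$, which is $O((\lambda L)^{-1/2})$ when $L\ge C\log n$.

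Next, $|\hat t_e-t_e|\le C(|Y_e/L-q_e|+1/L)$. By Hoeffding's inequality, $\sqrt L(\hat t_e-t_e)$ is uniformly sub-Gaussian. Together with the bias bound, this proves (a).

For (b), the delta method and uniform integrability give $L\operatorname{Var}\hat t_e=1/c_e+o(1)$, uniformly over $|t_e|\le B$. Hence, for $|s|=o(\sqrt L)$,
$$\log\mathbb E\,e^{s(\hat t_e-\mathbb E\hat t_e)}\le(1+o(1))\frac{s^2}{2\sigma'(B)L}.$$
Apply Chernoff's bound with parameter $s_0=\pm x\omega_n\sigma'(B)\lambda L$. This is allowed because $|s_0\alpha_e|=O(\sqrt{L\log n/\lambda})=o(\sqrt L)$. The bias is $o(\omega_n)$, so the resulting bound is $n^{-x^2+o(1)}$. ∎
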